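# MAX-PLUS-ALGEBRAIC MATRIX FACTORIZATION WITH BOUNDS ON THE FACTORS — INNER DIMENSIONS THREE AND FOUR

Claude

*Autonomous unpublished manuscript*

**Abstract:** To solve a max-plus-algebraic matrix factorization problem by mixed integer programming, one first puts bounds on the factors. We determine how such bounds affect the problem for an $m\times n$ matrix with finite integer entries. A common interval for all entries of the factors, if feasible at all, never increases the required inner dimension. With separate integer bounds for each entry, the problem is solvable in polynomial time up to inner dimension three and is NP-complete from four on. Our main result is an algorithm for inner dimension four. It applies when there are no bounds, only lower bounds, or one common interval. It takes time $((m+n)K)^{O(\log(m+n))}$ for data of absolute value at most $K$. Hence Barvinok rank at most four can be recognized in quasi-polynomial time for polynomially bounded integer entries.

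**Keywords:** discrete event systems, max-plus algebra, matrix factorization, complementarity problems, computational complexity

## 1. INTRODUCTION

This paper deals with writing a matrix as the max-plus-algebraic product of an $m\times k$ and a $k\times n$ matrix. The problem occurs in the realization theory of discrete event systems. The least possible inner dimension $k$ is called the Barvinok rank.

De Schutter *et al.* (2002) use this problem as the benchmark for three ways of solving an Extended Linear Complementarity Problem (ELCP). Two of their methods need bounded surplus variables, which can be secured by componentwise bounds on the unknowns. In their experiments $k=2$, the matrix is integer, and the entries of the factors are confined to an interval $[-b,b]$. We ask whether imposing bounds changes the problem, and up to which $k$ the bounded problem remains tractable.

Earlier complexity results concern the problem without bounds. It is solvable in polynomial time for $k\leqslant2$ (see Develin *et al.*, 2005) and for $k=3$ (Shitov, 2014*b*). Shitov (2014*a*) answered a question of Barvinok by proving NP-completeness for every $k\geqslant7$, even for entries written in unary. For $k=4$ and polynomially bounded entries we know of no earlier subexponential algorithm.

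For integer data we show that a common interval is harmless, whereas entrywise bounds produce a sharp threshold between $k=3$ and $k=4$. Lower bounds alone make the case $k=4$ NP-complete. However, with only lower bounds this case is solvable in quasi-polynomial time if the data are polynomially bounded. The same then holds without bounds, and with the common interval of the benchmark. So these three problems are not strongly NP-hard, unless all of NP can be solved in quasi-polynomial time.

Section 2 states the problem and two known tools. Section 3 turns factorizations into isometric embeddings. Section 4 establishes the threshold, and Section 5 gives the algorithm for $k=4$.

## 2. BACKGROUND MATERIAL

### 2.1 *Max-plus-algebraic matrix factorization*

The max-plus-algebraic product is given by $(\mathbf P\otimes\mathbf Q)_{ij}=\max_t(p_{it}+q_{tj})$. For fixed $k$ the *bounded factorization problem* (BFP) reads:

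> Given $\mathbf C\in\mathbb Z^{m\times n}$ and bounds $\mathbf P^{\rm l}\leqslant\mathbf P^{\rm u}$, $\mathbf Q^{\rm l}\leqslant\mathbf Q^{\rm u}$, find $\mathbf P\in\mathbb R^{m\times k}$ and $\mathbf Q\in\mathbb R^{k\times n}$ within these bounds such that $\mathbf P\otimes\mathbf Q=\mathbf C$.

Each bound is an integer or is absent. The BFP is an ELCP: for every $(i,j)$, one of the inequalities $p_{it}+q_{tj}\leqslant c_{ij}$ has to be active. We put $\nu=m+n$ and let the integer $K\geqslant1$ bound the absolute values of the data.

### 2.2 *Difference constraints with alternatives*

Consider a system that consists of constraints $\xi-\xi'\leqslant c$, bounds on single variables, and alternatives "$\xi\in I$ or $\xi'\in I'$" with closed intervals $I,I'$. Such a system can be solved in polynomial time (Kumar, 2005; Comin and Rizzi, 2018).

### 2.3 *Covering by boxes*

For $p,q\in\mathbb R^r$ let $\operatorname{box}(p,q)$ be the smallest axis-parallel box containing $p$ and $q$. Bárány and Lehel (1987) proved that every finite $X\subset\mathbb R^r$ has a subset $\Pi$, of size bounded in terms of $r$ only, such that $X\subseteq\bigcup_{p,q\in\Pi}\operatorname{box}(p,q)$.

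## 3. THE LINK BETWEEN FACTORIZATIONS AND EMBEDDINGS

The following construction is a finite version of the relation between tropical polytopes and directed distances (Develin and Sturmfels, 2004; Hirai and Koichi, 2012). Let $V$ be the disjoint union of the row indices $i$ and the column indices $j$. Define

$$
\begin{aligned}
d(i,j)&=c_{ij}, & d(i,i')&=\max_j\,(c_{ij}-c_{i'j}),\\
d(j,j')&=\max_i\,(c_{ij'}-c_{ij}), & d(j,i)&=\max_{i',j'}\,(c_{i'j'}-c_{i'j}-c_{ij'}).
\end{aligned}
$$

An *embedding* is a map $f:V\to\mathbb R^k$ such that

$$d(x,y)=\max_t\,\bigl(f_t(x)-f_t(y)\bigr)\qquad\text{for all }x,y\in V. \tag{1}$$

Every embedding gives the factorization $p_{it}=f_t(i)$, $q_{tj}=-f_t(j)$.

**Lemma 1.** If $\mathbf P\otimes\mathbf Q=\mathbf C$, then there is an embedding with $f_t(i)\geqslant p_{it}$ and $-f_t(j)\geqslant q_{tj}$.

PROOF. For any factorization put $f_t(i)=p_{it}$ and $f_t(j)=-q_{tj}$, and let $\delta(x,y)$ be the right-hand side of (1). Since $\delta$ satisfies the triangle inequality and $\delta(i,j)=c_{ij}$, we have $\delta\geqslant d$.

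Now replace each $p_{it}$ by $\min_j(c_{ij}-q_{tj})$, and then each $q_{tj}$ by $\min_i(c_{ij}-p_{it})$. No entry decreases and the product is unchanged. Fix $t$. Every row $i$ now has a column $\hat\jmath(i)$, and every column $j$ has a row $\hat\imath(j)$, for which the $t$th term equals the entry of $\mathbf C$. Hence

$$
\begin{aligned}
f_t(i)-f_t(i')&\leqslant c_{i\hat\jmath(i')}-c_{i'\hat\jmath(i')},\\
f_t(j)-f_t(j')&\leqslant c_{\hat\imath(j)j'}-c_{\hat\imath(j)j},\\
f_t(j)-f_t(i)&\leqslant c_{\hat\imath(j)\hat\jmath(i)}-c_{\hat\imath(j)j}-c_{i\hat\jmath(i)}.
\end{aligned}
$$

So $\delta\leqslant d$ for the new factorization. $\square$

Since $\mathbf C$ has a factorization with $k=n$, it follows that $d(x,x)=0$ and that $d$ satisfies the triangle inequality.

**Theorem 2.** The matrix $\mathbf C$ has a factorization of inner dimension $k$ with all entries in $[-b,b]$ if and only if it has some factorization of inner dimension $k$ and $\max d\leqslant2b$.

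PROOF. A factorization in $[-b,b]$ gives $d\leqslant\delta\leqslant2b$. Conversely, take an embedding. Any two values of $f_t$ differ by at most $2b$, so adding a suitable constant to $f_t$ moves all of them into $[-b,b]$. $\square$

We call $t$ a *color* of the ordered pair $(x,y)$ if it attains the maximum in (1). Three facts will be used repeatedly.

- **(C1)** If $(x,y)$ and $(y,z)$ share a color, then $(x,z)$ has that color and $d(x,z)=d(x,y)+d(y,z)$.
- **(C2)** If $d(x,z)=d(x,y)+d(y,z)$, then in every embedding each color of $(x,z)$ is a color of $(x,y)$ and of $(y,z)$.
- **(C3)** If $(x,y)$ and $(y,x)$ share a color, then both have all colors.

The first two follow from (1) and the triangle inequality. Taking $z=x$ in them gives the third.

We say that $x$ lies *between* $p$ and $q$ if $d(p,q)=d(p,x)+d(x,q)$ and $d(q,p)=d(q,x)+d(x,p)$. Then, by (C2), $f_t(x)=f_t(q)+d(x,q)$ for each color $t$ of $(p,q)$, and $f_t(x)=f_t(q)-d(q,x)$ for each color $t$ of $(q,p)$. If $k\geqslant2$, then by (C3) this yields at least two coordinates of $f(x)$.

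**Lemma 3.** Let $k\geqslant2$ be fixed and suppose that an embedding exists. Then every $X\subseteq V$ has a subset $\Pi$ of size $O(1)$ such that each point of $X$ lies between two points of $\Pi$.

PROOF. Apply Section 2.3 to the vectors $(f_a(x)-f_{a'}(x))_{a<a'}$. If the vector of $x$ is in the box of those of $p$ and $q$, then each color of $(p,q)$ is a color of $(p,x)$ and $(x,q)$. The same holds with $p$ and $q$ exchanged. Now use (C1). $\square$

**Lemma 4.** Suppose that at every point $x$ all coordinates but one are prescribed, and that the remaining coordinate $\xi_x$ is confined to a closed interval. Then we can find an embedding of this form, or decide that there is none, in polynomial time.

PROOF. The inequalities $f_t(x)-f_t(y)\leqslant d(x,y)$ are difference constraints, bounds, or numerical conditions. In addition, each pair $(x,y)$ needs a color. Suppose that no coordinate prescribed at both ends provides one. If $\xi_x$ and $\xi_y$ have the same index, we need $\xi_x-\xi_y=d(x,y)$. Otherwise we need "$\xi_x=c$ or $\xi_y=c'$" for known $c,c'$. So Section 2.2 applies. $\square$

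## 4. THE THRESHOLD FOR ENTRYWISE BOUNDS

**Theorem 5.** For $k\leqslant3$ the BFP can be solved in polynomial time.

PROOF. For $k=1$ the BFP is a system of difference constraints. Let $k\in\{2,3\}$. Call an embedding *valid* if its factorization meets the lower bounds and each pair $(i,j)$ has a color $t$ with $f_t(i)\leqslant p^{\rm u}_{it}$ and $-f_t(j)\leqslant q^{\rm u}_{tj}$.

Lemma 1 turns a solution of the BFP into a valid embedding, since a term that already attains $c_{ij}$ cannot increase. Conversely, truncating the factors of a valid embedding at the upper bounds solves the BFP.

Let $f$ be valid. Enumerate the set $\Pi$ of Lemma 3 for $X=V$, together with the colors of its pairs. Regard the coordinates of the points of $\Pi$ as $O(1)$ parameters. All coordinates of a point $x$, except at most one coordinate $\xi_x$, are then a parameter plus a known constant.

Validity becomes an and/or combination of polynomially many difference constraints and bounds, which we call atoms. For given parameter values it can be decided as in Lemma 4, since the upper bounds only add bounds or remove alternatives. So we need only a polynomial list of parameter vectors that contains a good one.

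Form the system of Lemma 4 for the parameter values of $f$, and let $G$ consist of its difference constraints between two variables $\xi_x,\xi_y$. The set $G$ depends only on the truth values of the atoms that contain no $\xi_x$. These atoms define a hyperplane arrangement in fixed dimension, so we can list all candidates for $G$.

Add to $G$ all atoms that are true for $f$ and contain at most one $\xi_x$. Every solution of the resulting system is valid. Eliminating the $\xi_x$ leaves difference constraints and bounds on the parameters. Each right-hand side is the constant of an atom, or the sum of two such constants and a shortest path length in $G$. These numbers form a set $\Omega$ of polynomial size that can be computed from $G$.

A feasible system of this kind has a solution determined by a forest of active constraints. In that solution every parameter is a sum of $O(1)$ elements of $\Omega\cup(-\Omega)$. We try all such vectors. $\square$

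The next proof uses some terms of the product to mask most entries, an idea taken from Shitov (2014*a*).

**Theorem 6.** For every $k\geqslant4$ the BFP is NP-complete, even if there are only lower bounds.

PROOF. Once an active term is chosen for each entry, the problem is linear. So it is in NP.

We reduce from PARTITION (Garey and Johnson, 1979). Let $a_1,\dots,a_r$ be positive integers with even sum $2\sigma$, and put $a_0=a_{r+1}=0$. For $0\leqslant i,j\leqslant r+1$ define

$$c_{ij}=0\ \ (i<j),\qquad c_{ii}=a_i,\qquad c_{ij}=\sigma(i-j)\ \ (i>j).$$

Impose the bounds

$$p_{it}\geqslant0,\ q_{tj}\geqslant-\sigma\ \ (t=1,2),\qquad p_{i3}\geqslant\sigma i,\ q_{3j}\geqslant-\sigma j,\qquad p_{it},q_{tj}\geqslant0\ \ (t\geqslant4).$$

Consider a solution, and let $1\leqslant i\leqslant r$. The entries $c_{i0}$ and $c_{r+1,i}$ force $p_{i3}\leqslant\sigma i$ and $q_{3i}\leqslant-\sigma i$. The entries $c_{i,r+1}$ and $c_{0i}$ force $p_{it},q_{ti}\leqslant0$ for $t\geqslant4$. So $c_{ii}$ is attained by term 1 or term 2.

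Let $t\in\{1,2\}$, let $i_1<\dots<i_e$ be the indices in $\{1,\dots,r\}$ at which term $t$ attains the diagonal entry, and put $i_0=0$. Then

$$p_{i_lt}=a_{i_l}-q_{ti_l}\geqslant a_{i_l}+p_{i_{l-1}t},\qquad p_{0t}\geqslant0,\qquad p_{i_et}\leqslant-q_{t,r+1}\leqslant\sigma .$$

So $\sum_l a_{i_l}\leqslant\sigma$ for both values of $t$, and we have a partition into two sets of sum $\sigma$.

Conversely, let $I_1,I_2$ be such a partition. For $t\geqslant3$ take all entries at their lower bounds. For $t=1,2$ take $p_{it}=\sum_{l\in I_t,\,l\leqslant i}a_l$ and $q_{tj}=-\sum_{l\in I_t,\,l<j}a_l$. Then $\mathbf P\otimes\mathbf Q=\mathbf C$. $\square$

## 5. AN ALGORITHM FOR INNER DIMENSION FOUR

**Theorem 7.** Let $k=4$. If there are no upper bounds, or if all entries of the factors are confined to one interval $[-b,b]$, then the BFP can be solved deterministically in time $(\nu K)^{O(\log\nu)}$.

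The proof has two main parts. In Section 5.2 we treat the case in which the same two coordinates are known at all points. In Section 5.3 we reduce the general case to it.

### 5.1 *Instances and guesses*

By Theorem 2 we may assume that there are no upper bounds. By Lemma 1 we then seek an embedding with $f_t(i)\geqslant p^{\rm l}_{it}$ and $f_t(j)\leqslant-q^{\rm l}_{tj}$. Rounding down preserves (1) and the bounds. Any two values of $f_t$ differ by at most $3K$. So if $\max f_t>4K$, we can shift $f_t$ down until $\max f_t=4K$ without violating a bound, and similarly if $\min f_t<-4K$.

An *instance* consists of a set of points, again denoted by $V$, with a domain $D(x)\subseteq\{-4K,\dots,4K\}^4$ for each point. Every domain meets each axis-parallel line in consecutive lattice points. A *solution on* $U\subseteq V$ is a map $h$ on $U$ that satisfies (1) and $h(x)\in D(x)$. A coordinate is *known* at $x$ if it is constant on $D(x)$, and $x$ is *fixed* if all four are known. By rounding, Lemma 4 applies when three coordinates are known at each point.

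We describe the algorithm relative to a solution $f$. Colors refer to $f$ unless another solution is named. A *guess* selects $O(1)$ points, cases, or integers of size $O(K)$. The algorithm tries all possibilities, which costs a factor $(\nu K)^{O(1)}$, and it checks every candidate solution before returning it.

To *reveal* $p$ is to guess $p$ and $f(p)$, fix $p$, and delete from each $D(x)$ the vectors that violate (1) for $(x,p)$ or $(p,x)$. Whenever we deduce a coordinate of $f(x)$, we restrict $D(x)$ accordingly. Every restriction below bounds or prescribes a function that is monotone in each coordinate, so the domains keep their form.

Put $u=f_1-f_2$. Call a pair *open* if it has neither color 3 nor color 4.

**Lemma 8.** Let coordinates 3 and 4 be known at $x$, and let $p,q$ be revealed with $u(p)\ne u(q)$. If $(p,x)$ and $(q,x)$ are open, or if $(x,p)$ and $(x,q)$ are open, then coordinate 1 or 2 is known at $x$.

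PROOF. Consider the first case. Each $v\in D(x)$ satisfies $\min(v_1-a_1,v_2-a_2)=0$ with $a_t=f_t(p)-d(p,x)$. The point $q$ gives the same equation with a vector $a'\neq a$. If, say, $a_1<a'_1$, then $v_1>a_1$ and hence $v_2=a_2$. The other cases are symmetric. $\square$

**Lemma 9.** Let $X,Y$ be disjoint. Suppose that for $x\in X$ and $y\in Y$ equation (1) has the form

$$d(x,y)=\max\{a_x+a_y,\ \xi_x+e_y,\ e_x+\eta_y\}, \tag{2}$$

where the $a$'s and $e$'s are known, $\xi_x$ is a monotone function of $h(x)$, and $\eta_y$ is a monotone function of $h(y)$. After one guess we can restrict the domains so that $f$ remains a solution and all equations (2) hold throughout the domains.

PROOF. Impose $\xi_x\leqslant\bar\xi_x=\min_y(d(x,y)-e_y)$ and $\eta_y\leqslant\bar\eta_y=\min_x(d(x,y)-e_x)$. Call a point saturated if its bound is attained by $f$.

A pair with $d(x,y)>a_x+a_y$ requires that $x$ is saturated and $\bar\xi_x+e_y=d(x,y)$, or that $y$ is saturated and $e_x+\bar\eta_y=d(x,y)$. Whenever only one of these two numerical equalities holds, impose saturation on the corresponding point. Once this has been done for all pairs, every equation (2) involving such a point holds.

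For the remaining points, $d(x,y)>a_x+a_y$ is equivalent to $\bar\xi_x-a_x>a_y-e_y$, and saturating either end then suffices. Guess a remaining unsaturated $x_0$ with the largest value of $\bar\xi_x-a_x$. Impose saturation on the remaining $x$ with a larger value, and on the remaining $y$ with $d(x_0,y)>a_{x_0}+a_y$. If there is no such $x_0$, impose it on all remaining $x$. $\square$

### 5.2 *Two coordinates known everywhere*

In this subsection coordinates 3 and 4 are known at all points, so we know which pairs are open. For $t=1,2$ let $N_t$ be the set of points at which coordinate $t$ is known. Put $N=N_1\cup N_2$, and call the other points *loose*. Define

$$s=f_3-f_4,\qquad\alpha_t=f_t-f_3,\qquad\beta_t=f_t-f_4 .$$

Write $x\succ_t y$ if $\alpha_t(x)>\alpha_t(y)$ and $\beta_t(x)>\beta_t(y)$. Then $(x,y)$ is open if and only if $x\succ_1y$ or $x\succ_2y$. This also holds with any other solution in place of $f$.

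Order $V$ by nonincreasing $s$. If $x$ comes before $y$, then $x\succ_ty$ is equivalent to $\alpha_t(x)>\alpha_t(y)$. If $x$ comes after $y$, it is equivalent to $\beta_t(x)>\beta_t(y)$.

Two symmetries preserve this setting. One exchanges colors 1 and 2. The other reverses all pairs, negates all coordinates, and exchanges colors 3 and 4.

Call the instance *reduced* if for every loose $w$, every $y\in V$ and $t=1,2$, there are two solutions on $N\cup\{w,y\}$ that differ in coordinate $t$ of $w$. Taking the one with the larger second coordinate gives the following property.

> **(R)** For loose $w$ and any $y$, there is a solution on $N\cup\{w,y\}$ in which no pair $(z,w)$ with $z\in N_2$ has color 2.

For $z\in N_2$, call $y$ a *partner* of $z$ if 1 is the only color of $(z,y)$ or the only color of $(y,z)$. A set $\Pi$ *determines* $z$ if $h(z)=f(z)$ for every solution $h$ on $N\cup\Pi$ that agrees with $f$ on $\Pi$. Once $\Pi$ is revealed, Lemma 4 lets us find the determined points and their values.

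The next lemma is the core of the proof. It shows that if a point remains loose, then a few numbers control most of its neighborhood in $N$.

**Lemma 10.** Let the instance be reduced and let $w$ be loose. Let $T\subseteq N_2$ be such that $(z,w)$ is open for all $z\in T$. Then there is a set $\Pi$ of at most five points with the following property. If $z\in T$ is not determined by $\Pi$ and $y$ is a partner of $z$, then

1. $y$ is loose;
2. $s(y)$ is strictly between two values of $s$ on $T$;
3. $(y,r)$ is open for every $r\in N_2$ such that $z'\succ_2r$ for all $z'\in T$.

PROOF. Put $w$ in $\Pi$. This determines each $z\in T$ for which $(z,w)$ lacks color 2. Let $T_0$ be the rest of $T$. For $z\in T_0$ the pair $(z,w)$ has color 2, and $z\succ_2w$.

Let $z\in T_0$ have a partner $y$, and take a solution $g$ as in (R). In $g$ all pairs $(z',w)$ with $z'\in T_0$ have color 1. Therefore

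$$g_1(z')=f_2(z')+\gamma\qquad\text{for all }z'\in T_0, \tag{3}$$

where $\gamma=g_1(w)-f_2(w)$.

*Case A: the only color of $(z,y)$ is 1.* Put $\mu=\min(g_1(y)-\gamma,\,g_2(y))$. By (3) we have $\max_{t=1,2}(g_t(z')-g_t(y))=f_2(z')-\mu$ on $T_0$. Taking $z'=z$ gives $\mu<f_2(y)$. The set $E$ of those $z'\in T_0$ for which $(z',y)$ is open is given by

$$\alpha_2(z')>\mu-f_3(y),\qquad\beta_2(z')>\mu-f_4(y). \tag{4}$$

For $z'\in E$ we have $d(z',y)=f_2(z')-\mu$, so $(z',y)$ lacks color 2. Hence $\{y\}$ determines all of $E$.

*Case B: the only color of $(y,z)$ is 1.* Put $\mu=\max(g_1(y)-\gamma,\,g_2(y))$. In the same way $\mu>f_2(y)$. The set $E$ of those $z'\in T_0$ for which $(y,z')$ is open is given by

$$\alpha_2(z')<\mu-f_3(y),\qquad\beta_2(z')<\mu-f_4(y), \tag{5}$$

and $\{y\}$ determines all of $E$.

In both cases $z\in E$. Over all $z$ and $y$, consider the sets $E$ that are already defined by one of their two inequalities. These are upper or lower level sets of $\alpha_2$ or $\beta_2$ on $T_0$, so they form four chains under inclusion. For each nonempty chain, add to $\Pi$ a point $y$ that gives its largest set.

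Now let $z$ be undetermined, with partner $y$. Then some $z'\in T_0$ satisfies only the first of the two inequalities, and some $z''\in T_0$ satisfies only the second. Since $s=\beta_2-\alpha_2$, the value $s(y)$ is strictly between $s(z')$ and $s(z'')$. This is claim 2.

For claims 1 and 3, let $h$ be any solution on $N\cup\Pi$ that agrees with $f$ on $\Pi$.

*Case A, continued.* From $\mu<f_2(y)$ we get $\beta_2(y)>\beta_2(z')$ and $\alpha_2(y)>\alpha_2(z'')$. So $y\succ_2r$ whenever $z'\succ_2r$ and $z''\succ_2r$. This proves claim 3 and shows that $(y,w)$ is open.

The pairs $(z,y)$ and $(y,w)$ share no color in any solution. Otherwise, by (C1) and (C2), the color 2 of $(z,w)$ in $f$ would be a color of $(z,y)$.

If $y\in N_2$, both pairs have color 1 in $g$, which is impossible. If $y\in N_1$, then $(y,w)$ lacks color 1 in $f$ and hence in $h$. It has color 2 in both, so $h(y)=f(y)$ and thus $h(z)=f(z)$. As $z$ is undetermined, $y$ must be loose.

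*Case B, continued.* Suppose that $y\in N_2$. Then 1 is the only color of $(y,z)$ in every solution. Applying (C1) to $g$ gives

$$d(y,w)=d(y,z)+d(z,w). \tag{6}$$

By (C2), $(z,w)$ has color 1 in both $f$ and $h$. So $z$ would be determined.

Suppose that $y\in N_1$. If $(y,z)$ has color 2 in $h$, then (6) holds by (C1). By (C2), $(y,w)$ then has color 1 in $f$. It therefore has color 1 in $h$, and so does $(y,z)$. Thus $(y,z)$ has color 1 in $h$ in every case, and again $z$ would be determined. So $y$ is loose.

Finally, let $r$ be as in claim 3 and suppose that $(y,r)$ is not open. Then $\alpha_2(y)\leqslant\alpha_2(r)$ or $\beta_2(y)\leqslant\beta_2(r)$. Since $\mu>f_2(y)$, we get $z'\succ_2y$ in the first case and $z''\succ_2y$ in the second. So $(z^*,y)$ is open for some $z^*\in T_0$.

By (R), applied to the loose point $y$, there is a solution $g'$ on $N\cup\{y\}$ in which $(z^*,y)$ has color 1. If $(y,z)$ had color 2 in $g'$, then $y\succ_2z\succ_2r$ would hold in $g'$, and $(y,r)$ would be open. So $(y,z)$ has color 1 in $g'$, and $d(z^*,z)=d(z^*,y)+d(y,z)$.

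By (C2), 1 is then the only color of $(z^*,z)$ in $f$. But (3) gives $d(z^*,z)=\max_{t=2,3,4}(f_t(z^*)-f_t(z))$, a contradiction. $\square$

**Proposition 11.** An instance in which coordinates 3 and 4 are known at all points can be solved in time $(\nu K)^{O(\log\nu)}$.

PROOF. Let $\lambda$ be the number of loose points. If $\lambda\leqslant1$, reveal the loose point, if any, and use Lemma 4. Otherwise split $V$ into an initial segment $V_0$ and a final segment $V_1$, each with at most $\lceil\lambda/2\rceil$ loose points. With $O(1)$ guesses we reduce the instance to at most two independent instances that have at most that many loose points.

**Step 1: the pairs between $V_0$ and $V_1$.** We first obtain the following property.

> **(S)** If an open pair joins $V_0$ and $V_1$ and one end is loose, then the other end is fixed.

For $t=1,2$ reveal a point $x_t\in V_0$ that maximizes $\alpha_t$. Also reveal a maximizer of $\alpha_t$ among the points of $V_0$ with $u\neq u(x_t)$, if there is one. In $V_1$ reveal minimizers $y_t$ and second minimizers in the same way.

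For $y\in V_1$, let $A(y)$ be the set of $x\in V_0$ with $(x,y)$ open. It is the union of the two sets $\{x\in V_0:\alpha_t(x)>\alpha_t(y)\}$. Each of these contains $x_t$ if it is nonempty, and contains the second maximizer if $u$ is not constant on it. So if $u$ is not constant on $A(y)$, then $y$ is not loose, by Lemma 8.

If $y$ is still loose, we therefore know $u(x)$ for each $x\in A(y)$. One of the pairs $(x,y_1)$, $(x,y_2)$ is open, and its equation (1) together with $u(x)$ yields $f(x)$. Fix these points $x$. Treat the loose points of $V_0$ in the same way, and repeat the procedure for the reversed pairs.

**Step 2: propagation.** Suppose that for some loose $w$, some $y$ and some $t\in\{1,2\}$, all solutions on $N\cup\{w,y\}$ agree in coordinate $t$ of $w$. Then record this coordinate, and repeat. Each test consists of trying all values at $w$ and $y$ and applying Lemma 4. At the end the instance is reduced and (S) still holds. From now on $N_1$, $N_2$, "loose" and all uses of Lemma 10 refer to this reduced instance.

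If $V_1$ has no loose point, recurse on the whole instance. Otherwise let $w_0$ be its first loose point. Let $L$ consist of the points before $w_0$, and put $R=V\setminus L$. Note that $L\setminus V_0\subseteq N$.

**Step 3: a separator.** Call $z\in N_t$ *idle* if every open pair containing $z$ has color $t$. For $z\in N_2$ this means that $z$ has no partner. We construct a set $S$, consisting of the fixed points and of points shown to be idle, such that:

> **(T)** Every open pair joining $L$ and $R$ has an end in $S$, or joins $N_1$ and $N_2$.

For $t=1,2$ guess a loose point $w_t\in R$ with minimal $\alpha_t$. If $z\in L$ and $(z,y)$ is open for some loose $y\in R$, then $(z,w_1)$ or $(z,w_2)$ is open. Apply Lemma 10 to $w_t$ and

$$T=\{z\in(L\setminus V_0)\cap N_2:\ (z,w_t)\text{ is open}\}.$$

Reveal $\Pi$ and fix the determined points. By claims 1 and 2, a partner of any other point of $T$ would be a loose point of $L\setminus V_0$. There is none, so the other points of $T$ are idle.

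Repeat this under the two symmetries. Together with (S), this puts into $S$ every point of $L$ that forms an open pair with a loose point of $R$.

Let $L^*$ consist of the points of $L\cap N_2$ that form no such pair. If $L^*\ne\emptyset$, reveal points $r_t\in L^*$ that minimize $\beta_t$, and put

$$T=\{z\in R\cap N_2:\ \beta_2(z)>\beta_2(r_2)\}.$$

Consider an open pair $(z,r)$ with $z\in R\cap N_2$ and $r\in L^*$. If $z\notin T$, then $z\succ_1r_1$, and $(z,r_1)$ lacks color 2. So revealing $r_1$ has fixed $z$.

The pair $(w_0,r_2)$ is not open, so $\beta_2(w_0)\leqslant\beta_2(r_2)$. Hence every $z\in T$ satisfies both $z\succ_2r_2$ and $z\succ_2w_0$. Apply Lemma 10 to $w_0$ and $T$, reveal $\Pi$, and fix the determined points. A partner $y$ of any other point of $T$ would be a loose point of $R$ with $(y,r_2)$ open. This contradicts $r_2\in L^*$, so those points are idle. Again repeat this under the symmetries.

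To verify (T), take an open pair joining $x\in L$ and $y\in R$ with $x,y\notin S$. The point $y$ is not loose, by the first construction, and $x$ is not loose, by (S). If both were in $N_2$, then $x\in L^*$, and the second construction would give $y\in S$. The same holds for $N_1$.

**Step 4: separation.** Make the following restrictions, all of which $f$ satisfies.

- **(a)** For each idle $z\in S\cap N_t$ and each open pair containing $z$, prescribe coordinate $t$ of the other end so that the pair has color $t$.
- **(b)** For each $z\in N_t$ and each $x$, impose $-d(z,x)\leqslant h_t(x)-f_t(z)\leqslant d(x,z)$.
- **(c)** Apply Lemma 9, in both directions, to $L\cap N_1$ and $R\cap N_2$, and to $L\cap N_2$ and $R\cap N_1$. The form (2) holds because term 3 dominates term 4 on pairs from $L$ to $R$, and term 4 dominates term 3 on the reversed pairs.
- **(d)** Let $F_t=V\setminus(S\cup N_t)$. By (T), no pair joining $x\in L\cap F_t$ and $y\in R\cap F_t$ is open. So we can guess $\theta,\theta'$ with $\alpha_t(x)\leqslant\theta\leqslant\alpha_t(y)$ and $\beta_t(y)\leqslant\theta'\leqslant\beta_t(x)$ for all such $x,y$. Impose these bounds.

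By (b) and (d), the inequalities $h_t(x)-h_t(y)\leqslant d(x,y)$ now hold throughout the domains for all pairs joining $L\setminus S$ and $R\setminus S$.

Solve the instances on $L\cup S$ and $R\cup S$ recursively. Each has at most $\lceil\lambda/2\rceil$ loose points. Let $h^L,h^R$ be the solutions found.

**Step 5: gluing.** Let $I_t$ be the set of points of $N_t$ that were put in $S$ as idle. On $S\setminus I_2$ coordinate 1 is known, so $h^L_1$ and $h^R_1$ combine to a function $\ell$ on $V\setminus I_2$. It satisfies $\ell(x)-\ell(y)\leqslant d(x,y)$.

For $z\in I_2$, the domain allows an interval of values for coordinate 1. Let $\ell(z)$ be its lower end. Following the extension formula of McShane (1934), put

$$h_1(x)=\max_{y\in V}\,\bigl(\ell(y)-d(y,x)\bigr).$$

The triangle inequality gives $h_1(x)-h_1(y)\leqslant d(x,y)$ on all of $V$.

The points of $I_2$ belong to both subinstances. So if $x$ or $y$ is in $I_2$, then $\ell(y)-d(y,x)$ is at most the first coordinate of $x$ in $h^L$ or $h^R$. It follows that $h_1=\ell$ outside $I_2$, and that $h_1(z)$ lies in the allowed interval for $z\in I_2$.

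Define $h_2$ symmetrically, and let $h_3,h_4$ be the known coordinates. Then $h(x)\in D(x)$ for all $x$. It remains to check that every pair attains equality in (1):

- A pair that is not open has color 3 or 4.
- An open pair with an end in $I_t$ has color $t$, by (a).
- Any other open pair within one subinstance keeps its color from $h^L$ or $h^R$.
- The remaining open pairs are covered by (T) and (c).

So $h$ is a solution. The recursion has depth $O(\log\nu)$, and each level costs a factor $(\nu K)^{O(1)}$. $\square$

### 5.3 *The general case*

PROOF OF THEOREM 7. Reveal the set $\Pi$ of Lemma 3 for $X=V$. Then at least two coordinates are known at every point. We proceed in rounds of $O(1)$ guesses. Each round either finds a third coordinate for a constant fraction of the points that lack one, or completes the reduction.

Let $X$ be a largest set of points at which exactly the same two coordinates, and no others, are known. Rename these coordinates 3 and 4. The set $X$ contains at least a sixth of the points that lack a third coordinate.

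By repeated use of the theorem of Erdős and Szekeres (1935), there is a constant $M$ with the following property. Any $M$ points contain a sequence of seven along which each function $f_a-f_{a'}$ is constant or strictly monotone. In such a sequence all forward pairs have the same colors, and so do all backward pairs.

If $|X|<M$, reveal all points that lack a third coordinate and finish with Lemma 4. Otherwise, double counting shows that a constant fraction $\varepsilon$ of the tuples in $X^7$ are such sequences. By averaging, there are $p_1,\dots,p_5$ such that

$$(p_1,p_2,x',p_3,x'',p_4,p_5)$$

is such a sequence for at least $\varepsilon|X|^2$ pairs $(x',x'')$. Reveal these five points. Let $X'$ consist of the points of $X$ between $p_2$ and $p_3$, and $X''$ of those between $p_3$ and $p_4$. Both sets have at least $\varepsilon|X|$ elements.

If $(p_2,p_3)$ or $(p_3,p_2)$ has color 1 or 2, we obtain a third coordinate on $X'$ and the round ends. Otherwise, by (C3), we may assume that for $i<j$ the only color of $(p_j,p_i)$ is 3 and the only color of $(p_i,p_j)$ is 4.

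Let $z\in V$ and $l\in\{2,3,4\}$. By (C1) and (C2), the pair $(z,p_l)$ has color 3 if and only if

$$d(z,p_{l-1})=d(z,p_l)+d(p_l,p_{l-1}).$$

There are analogous tests for color 4 and for $(p_l,z)$. Let $W$ be the set of points $z$ for which both color 3 and color 4 occur among the six pairs $(z,p_l)$, $(p_l,z)$. On $W$ we thus know coordinates 3 and 4. Put $Z=V\setminus W$.

Let $z\in Z$, and suppose that color 3 does not occur. By (C3), one of the pairs $(z,p_3)$, $(p_3,z)$ lacks color 4.

- If $(z,p_3)$ lacks it, then $(z,x)$ is open for all $x\in X'$. This follows from (C1), since $(x,p_2)$ has color 3 and $(x,p_3)$ has color 4.
- If $(p_3,z)$ lacks it, then $(x,z)$ is open for all $x\in X''$, since $(p_4,x)$ has color 3 and $(p_3,x)$ has color 4.

If color 4 does not occur, the same conclusions hold with $X'$ and $X''$ exchanged. So we can split $Z$ into four classes. The points of one class form open pairs, in one and the same direction, with all of $X'$ or with all of $X''$.

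If $u$ is not constant on some class, reveal two points of it with different values of $u$. Lemma 8 gives a third coordinate on $X'$ or $X''$, and the round ends.

Otherwise guess the value of $u$ on each class, and reveal one point of $X'$ and one of $X''$. The open pairs with these two points yield coordinates 1 and 2 on $Z$.

Next reveal the set of Lemma 3 for each class. If $u(p)=u(q)$, then $(p,q)$ or $(q,p)$ has color 3 or 4. Indeed, otherwise both would have color 1, which contradicts (C3). So three coordinates are now known at each point of $Z$.

Let $z$ range over the points of one class at which coordinate 4 is known, and let $u_0$ be the value of $u$ on this class. For $x\in W$ equation (1) reads

$$d(x,z)=\max\bigl\{f_4(x)-f_4(z),\ \max(h_1(x),h_2(x)+u_0)-f_1(z),\ f_3(x)-h_3(z)\bigr\}.$$

This has the form (2). The same is true for the reversed pairs, and for the points at which coordinate 3 is known. After $O(1)$ applications of Lemma 9, all equations between $W$ and $Z$ hold throughout the domains.

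Solve the instance on $Z$ by Lemma 4 and the instance on $W$ by Proposition 11. The two solutions together form a solution on $V$.

With correct guesses there are $O(\log\nu)$ rounds, so longer branches can be abandoned. The total time is $(\nu K)^{O(\log\nu)}$. $\square$

## 6. CONCLUSIONS AND FUTURE RESEARCH

We have examined how bounds on the factors affect the max-plus-algebraic factorization of an integer matrix. A common interval only adds the explicit condition $\max d\leqslant2b$. With entrywise bounds the problem is polynomial for $k\leqslant3$ and NP-complete for $k\geqslant4$. For $k=4$ and polynomially bounded data it is solvable in quasi-polynomial time, provided that there are no bounds, only lower bounds, or one common interval. The constants in the exponents are large, and we make no claim of practical speed.

Three questions remain for $k=4$. The first is whether the running time can be made polynomial in $\nu$ and $K$. The second is whether the algorithm extends to arbitrary upper bounds, which Lemma 1 does not preserve. The third is whether the problem without bounds can be solved in time polynomial in $\nu$ and $\log K$. By Theorem 6, such an algorithm could not accommodate arbitrary lower bounds unless P = NP.

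## 7. REFERENCES

Bárány, I. and J. Lehel (1987). Covering with Euclidean boxes. *European Journal of Combinatorics* **8**, 113–119.

Comin, C. and R. Rizzi (2018). On restricted disjunctive temporal problems: faster algorithms and tractability frontier. arXiv:1805.02183.

De Schutter, B., W.P.M.H. Heemels and A. Bemporad (2002). Max-plus-algebraic problems and the extended linear complementarity problem — algorithmic aspects. In: *Proceedings of the 15th IFAC World Congress*. Barcelona, Spain.

Develin, M. and B. Sturmfels (2004). Tropical convexity. *Documenta Mathematica* **9**, 1–27.

Develin, M., F. Santos and B. Sturmfels (2005). On the rank of a tropical matrix. In: *Combinatorial and Computational Geometry*. MSRI Publications 52, pp. 213–242. Cambridge University Press.

Erdős, P. and G. Szekeres (1935). A combinatorial problem in geometry. *Compositio Mathematica* **2**, 463–470.

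Garey, M.R. and D.S. Johnson (1979). *Computers and Intractability*. Freeman. San Francisco.

Hirai, H. and S. Koichi (2012). On tight spans for directed distances. *Annals of Combinatorics* **16**, 543–569.

Kumar, T.K.S. (2005). On the tractability of restricted disjunctive temporal problems. In: *Proceedings of the 15th International Conference on Automated Planning and Scheduling*.

McShane, E.J. (1934). Extension of range of functions. *Bulletin of the American Mathematical Society* **40**, 837–842.

Shitov, Y. (2014*a*). The complexity of tropical matrix factorization. *Advances in Mathematics* **254**, 138–156. arXiv:1205.7079.

Shitov, Y. (2014*b*). Detecting matrices of combinatorial rank three. *Journal of Combinatorial Theory, Series A* **126**, 166–176.
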